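# The Implicit Bias of State Folding: FOAM Keeps Half of Adam's Margin but Need Not Converge in Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-efficient optimizers are usually judged by whether they reduce the loss as fast as Adam. When many models fit the data, however, the loss does not determine which model is learned. In this paper, we study this question for FOAM, which stores Adam's moments only for the means of blocks of $2^l$ coordinates and adds the current residual. We consider full-batch linear classification on separable data, with the stability constant set to zero. At every fold level, FOAM attains more than half of Adam's $\ell_\infty$ margin. We determine the optimal fraction, which tends to $0.5116\ldots$ as $l\to\infty$. For $l=1$, FOAM maximizes the margin of an explicit norm. For every $l\ge2$, there are three examples on which the loss tends to zero while the normalized weights travel around a triangle forever, maximizing the margin of no norm. Furthermore, we prove a dichotomy for all analytic, scale-invariant, blockwise descent rules. A symmetric Jacobian forces the associated flow to converge in direction, while asymmetry at a single point lets its margin dynamics approximate every vector field.

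## 1. Introduction

Adam (Kingma & Ba, 2015) stores two numbers per parameter, which is a major cost in training large language models. FOAM (Wen et al., 2025) divides this cost by $2^l$. It keeps moment estimates only for block means of the gradient, and restores the missing information through a residual that is never stored. Wen et al. report that its performance depends little on the fold level $l$, and their theoretical analysis concerns the norm of the gradient.

On separable data, the gradient tends to zero along every separating direction, so its norm does not identify the classifier. Full-batch Adam selects a classifier of maximum $\ell_\infty$ margin (Zhang, Zou & Cao, 2024). This leads to our question: *which classifier does Adam learn after its states are folded?*

The answer changes between blocks of two and blocks of four. In a block of two, the residuals have equal magnitude, and both coordinates receive the same denominator. In larger blocks, the denominators differ but remain coupled through the block mean. The update then ceases to be the gradient of any function of the current gradient. Our main contributions are the following.

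- **Sharp Margin Guarantee.** We find the worst-case fraction of Adam's margin attained at each fold level, and show that it always exceeds $1/2$. Level $1$ exactly maximizes a group-norm margin (Theorem 4.3).
- **Cycling from Level 2 On.** For an explicit integer dataset, we compute the entire limit set of FOAM, momentum included (Theorem 4.4). After extra features are appended, FOAM reverses its predictions on 99% of Gaussian test points infinitely often (Corollary 4.5).
- **A Dichotomy Beyond FOAM.** We characterize the analytic, scale-invariant, blockwise descent rules whose flows converge in direction on all datasets within their domain. All other such rules have universal dynamics (Theorem 5.1).

## 2. Related Works

**Table 1. Full-batch behavior on separable data.** The first row is due to Zhang, Zou & Cao (2024).

| Method | Worst-case fraction of the optimal $\ell_\infty$ margin | Norm whose margin is maximized |
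|---|---|---|
| Adam ($l=0$) | $1$ | $\ell_\infty$ |
| FOAM, $l=1$ | $1/\sqrt2$ | largest Euclidean norm of a block |
| FOAM, $l\ge2$ | $c_l/\sqrt2$, tending to $0.5116\ldots$ | none in general |

One line of work identifies a norm whose margin an optimizer maximizes. It covers gradient descent (Soudry et al., 2018), steepest descent (Gunasekar et al., 2018), Adam (Zhang, Zou & Cao, 2024) and Muon (Fan et al., 2025), and extends to homogeneous networks (Gronich & Vardi, 2026a). We adopt the setting of Zhang, Zou & Cao, and Lemmas A.1 and A.2 follow their approach. Lemma A.3 adapts an averaging argument of Xie & Li (2024).

Another line of work studies departures from this picture. Baek et al. (2026) describe a proxy for per-sample Adam by a data-dependent norm, assuming that its direction converges. Gronich & Vardi (2026b) show that Adam's bias depends on the learning-rate schedule. Wu et al. (2023) obtain a non-convergent direction for gradient descent with a large constant step, in a regime where the loss is not minimized. In our example, there is no sampling, both the steps and the loss tend to zero, and even data-dependent norms are excluded.

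We also use ideas from game dynamics. We track the weights that the gradient gives to the examples, as in Ji & Telgarsky (2021). These weights follow a replicator equation, whose time averages can approach a Shapley polygon (Gaunersdorfer & Hofbauer, 1995). Lemma A.4 is a perturbed, discrete-time version of that phenomenon. Links between asymmetry and cycles appear in consumer theory (Hurwicz & Richter, 1979). Universality theorems are known for competing species (Smale, 1976) and matrix games (Andrade et al., 2021). There the interactions may be chosen freely, whereas here the update rule is fixed and only the data vary.

## 3. Motivation and Algorithm

In this section, we state FOAM for linear classification and introduce the map that governs its long-run behavior.

### 3.1. FOAM

Let $z_1,\dots,z_n\in\mathbb R^d$ be the examples multiplied by their labels, and let $Z$ be the matrix with these rows. We minimize
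$$\mathcal L(w)=\sum_i\ell(z_i\cdot w),\qquad \ell(y)=e^{-y}\quad\text{or}\quad\ell(y)=\log(1+e^{-y}).$$

Divide the coordinates into consecutive blocks of size $k=2^l$, and let $P$ replace each entry by its block mean. With $g_t=-\nabla\mathcal L(w_t)$ and $m_0=v_0=0$, Algorithm 1 of Wen et al. with $\epsilon=0$ reads
$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)Pg_t, &\quad r_t&=g_t-Pg_t,\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)(Pg_t)^2, &\quad U_t&=\frac{m_t+r_t}{\sqrt{v_t+r_t^2}},\\
w_{t+1}&=w_t+\eta_tU_t.
\end{aligned}\tag{1}
$$
Operations are entrywise, and $0/0=0$.

Setting $\epsilon=0$ follows Zhang, Zou & Cao. A fixed positive $\epsilon$ eventually dominates the denominator and removes the adaptivity under study. See Wang et al. (2022) and Fan & Szepesvári (2026) for Adam in that regime.

Let $\Delta$ be the probability simplex in $\mathbb R^n$. The margin of $w$ in a norm is $\min_i z_i\cdot w/\|w\|$. For separable data, the minimax theorem shows that its maximum is
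$$\gamma=\min_{p\in\Delta}\|Z^\top p\|_*,\tag{2}$$
where $\|\cdot\|_*$ is the dual norm. We write $\gamma_\infty$ when the norm is $\ell_\infty$.

### 3.2. Block Rules

If the gradient changes slowly, the moments track their current inputs. This suggests the map
$$\Phi(g)=\frac{g}{\sqrt{(Pg)^2+(g-Pg)^2}},\qquad N(g)=g\cdot\Phi(g).\tag{3}$$
On a block with mean $\bar g>0$, we have
$$\Phi(g)_i=\varphi(g_i/\bar g),\qquad \varphi(x)=\frac{x}{Q(x)},\qquad Q(x)=\sqrt{1+(x-1)^2}.$$
Every entry of $\Phi$ has magnitude at most $\varphi(2)=\sqrt2$. The function $N$ is continuous, even, homogeneous of degree one, and positive away from zero.

More generally, a **block rule** is a real-analytic map $\Phi:\Omega\to\mathbb R^k$ on a nonempty open cone $\Omega\subset\mathbb R^k\setminus\{0\}$ such that
$$\Phi(cg)=\Phi(g)\quad\text{for }c>0,\qquad N(g):=g\cdot\Phi(g)>0.$$
It acts on longer vectors block by block. A dataset is **regular** if every block of $Z^\top p$ lies in $\Omega$ for all $p\in\Delta$. For FOAM we take $\Omega=\{\bar g>0\}$, so regularity means that every block of every example has positive mean.

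Finally, define
$$F_Z(p)=Z\Phi(Z^\top p),\qquad p(y)_i=\frac{e^{-y_i}}{\sum_j e^{-y_j}}.$$
The vector $F_Z(p)$ gives the velocities of the example margins $y=Zw$ when the examples have weights $p$.

## 4. Theoretical Results

In this section, we state our results for iteration (1). The following assumptions are in force throughout, and the proofs are in Appendix A.

**Assumption 4.1 (Separability).** Some $w$ satisfies $z_i\cdot w>0$ for all $i$.

**Assumption 4.2 (Hyperparameters).** We have $0\le\beta_1\le\beta_2<1$ and $\eta_t=\eta_0t^{-\nu}$, where $\eta_0>0$ and $0<\nu\le1$.

These conditions include the decay rates $(0.9,0.95)$ and the schedule $\eta_0/\sqrt t$ considered by Wen et al. We write $S_t=\sum_{s<t}\eta_s$.

**Theorem 4.3 (Margin of FOAM).** *Let $l\ge1$. For either loss and every initialization, $\mathcal L(w_t)\to0$ and*
$$\liminf_{t\to\infty}\frac{\min_i z_i\cdot w_t}{\|w_t\|_\infty}\ge\frac{c_l}{\sqrt2}\,\gamma_\infty,\qquad c_l=\min_{g\in\mathbb R^{2^l}\setminus\{0\}}\frac{N(g)}{\|g\|_1}.$$
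*The constant is optimal at every level. Moreover, $1=c_1\ge c_2\ge\cdots$, and*
$$\lim_{l\to\infty}\frac{c_l}{\sqrt2}=\frac{1-\theta}{\sqrt2}>\frac12,\qquad \theta=\max_{0\le x\le1}\Big(x-\frac{x^2}{Q(x)}\Big)\approx0.2764.$$
*If $l=1$, the margin of $w_t$ in the norm $\max_b\|w_b\|_2$ converges to its maximum, where $b$ ranges over blocks.*

Thus arbitrarily strong compression costs less than a factor of two in margin. Nevertheless, there need not be a limiting classifier. For $l\ge2$, form three blocks by repeating each of the following patterns $k/4$ times:
$$A=(4,-4,10,10),\qquad B=(3,-3,8,8),\qquad C=(3,-3,6,6).$$
Consider the dataset
$$z_1=(A,B,C),\qquad z_2=(C,A,B),\qquad z_3=(B,C,A).\tag{4}$$
Indices of these examples are taken modulo $3$. Put $\chi(x)=\varphi(x)-\varphi(-x)$ and
$$q=\frac{\chi(1)-\chi(4/5)}{\chi(4/5)-\chi(3/4)}\approx3.74.$$

**Theorem 4.4 (Cycling of FOAM).** *Let $l\ge2$, and run FOAM on (4). Suppose that one of the following holds.*

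1. *The loss is exponential or logistic. The entries of $Zw_1$ are nonnegative, and two of them differ by at least a constant $R$ that depends only on $l$ and the hyperparameters.*
2. *The loss is exponential, the entries of $Zw_1$ are not all equal, and $\eta_0$ is sufficiently small given $w_1$ and the other parameters.*

*Then the limit points of $w_t/S_t$ form exactly the boundary of the nondegenerate triangle with vertices*
$$W_j=\frac{q^2\Phi(z_j)+q\,\Phi(z_{j-1})+\Phi(z_{j-2})}{q^2+q+1},\qquad j=1,2,3.$$
*Moreover:*

- *(a) The direction $w_t/\|w_t\|_2$ does not converge.*
- *(b) The predicted label of $z_1-z_2$ changes infinitely often.*
- *(c) There is no norm in which the margin of $w_t$ converges to the maximum margin.*

*Under condition 1, conclusions (a)–(c) hold for every dataset sufficiently close to (4), with $R$ allowed to depend on the dataset.*

The norm in (c) may depend on the data, the initialization and the hyperparameters. Cycling also occurs from $w_1=0$ for the exponential loss and small $\eta_0$, if $z_1$ is listed twice. Indeed, $Z$ has rank three, so this duplication amounts to translating $w$ by a solution of $Zw'=(-\log2,0,0)$.

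The oscillation can involve almost all test points.

**Corollary 4.5 (Reversal of predictions).** *For every $l\ge2$ and $\delta>0$, there is a dataset of three linearly independent examples with the following property. Under condition 1, with a suitable $R$, there are arbitrarily large times $s<t$ such that*
$$\Pr_{x\sim\mathcal N(0,I)}\big[\operatorname{sign}(w_s\cdot x)\ne\operatorname{sign}(w_t\cdot x)\big]\ge1-\delta.$$

## 5. Extension to Other Optimizers

In this section, we identify the property that separates level $1$ from level $2$. For a block rule, a regular dataset and the exponential loss, consider the flow
$$\dot w=\Phi(-\nabla\mathcal L(w)).\tag{5}$$
Let $\Pi$ be the orthogonal projection onto $\mathbf1^\perp\subset\mathbb R^n$. The centered margins $y=\Pi Zw$ satisfy
$$\dot y=X_Z(y),\qquad X_Z(y)=\Pi F_Z(p(y)).$$

**Theorem 5.1 (Convergence or universality).** *Let $\Phi$ be a block rule.*

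- *(a) If its Jacobian is symmetric everywhere, then (5) converges in direction for every regular dataset and every initialization.*
- *(b) Otherwise, let $n\ge2$, let $X$ be a smooth vector field on $\mathbf1^\perp$, and fix a closed ball in $\mathbf1^\perp$. There are regular datasets with $n$ examples, and sufficiently many blocks, for which $X_Z$ is arbitrarily $C^1$-close to $X$ on that ball. There is also a regular dataset with three examples on which (5) fails to converge in direction for a nonempty open set of initializations.*

The rule $g/\|g\|_2$ is a gradient and falls under (a). Up to a constant, it is the rule of FOAM at level $1$ and the constant-gradient update of Adam-mini (Y. Zhang et al., 2024).

For FOAM with $l\ge2$, take $g_0=(0,2,1,\dots,1)$. The Jacobian $J$ at $g_0$ satisfies $g_0\cdot J(e_3-e_1)=\varphi'(1)=1$, whereas scale invariance gives $Jg_0=0$. Hence $J$ is not symmetric, and (b) applies. By Lemma A.1, the centered margins of the actual iteration (1) obey
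$$y_{t+1}=y_t+\eta_t\big(X_Z(y_t)+o(1)\big).$$
On suitable data, FOAM is therefore a perturbed Euler scheme for an approximation of any prescribed vector field.

Case (b) also contains the constant-gradient update of Adafactor without clipping (Shazeer & Stern, 2018), already on $2\times2$ blocks. This rule maps $\operatorname{diag}(a,b)$ to $\sqrt{a^2+b^2}\operatorname{diag}(1/a,1/b)$. Its two cross-derivatives differ when $a>b>0$.

## 6. Conclusion

In this paper, we studied how state folding changes the implicit bias of full-batch Adam. FOAM preserves more than half of the optimal $\ell_\infty$ margin at every level. Exact margin maximization survives for blocks of two, while larger blocks permit endless cycling. The cause is the asymmetric Jacobian of the folded update, and the same asymmetry produces universal dynamics for every block rule.

## References

- Akin, E. *The Geometry of Population Genetics.* Springer, 1979.
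- Andrade, G., Frongillo, R., and Piliouras, G. Learning in matrix games can be arbitrarily complex. COLT, 2021.
- Baek, B., Song, M., and Yun, C. Implicit bias of per-sample Adam on separable data: Departure from the full-batch regime. ICLR, 2026.
- Fan, C., Schmidt, M., and Thrampoulidis, C. Implicit bias of spectral descent and Muon on multiclass separable data. 2025.
- Fan, C. and Szepesvári, C. On the two faces of Adam in separable linear classification. arXiv:2609.33904, 2026.
- Gaunersdorfer, A. and Hofbauer, J. Fictitious play, Shapley polygons, and the replicator equation. *Games and Economic Behavior*, 1995.
- Gronich, E. and Vardi, G. The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340, 2026a.
- Gronich, E. and Vardi, G. Watch your step: Adam's margin maximization bias depends on the learning rate schedule. arXiv:2611.01929, 2026b.
- Gunasekar, S., Lee, J., Soudry, D., and Srebro, N. Characterizing implicit bias in terms of optimization geometry. ICML, 2018.
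- Hurwicz, L. and Richter, M. Ville axioms and consumer theory. *Econometrica*, 1979.
- Ji, Z. and Telgarsky, M. Characterizing the implicit bias via a primal-dual analysis. ALT, 2021.
- Kingma, D. and Ba, J. Adam: A method for stochastic optimization. ICLR, 2015.
- Łojasiewicz, S. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.
- Shazeer, N. and Stern, M. Adafactor: Adaptive learning rates with sublinear memory cost. ICML, 2018.
- Smale, S. On the differential equations of species in competition. *Journal of Mathematical Biology*, 1976.
- Soudry, D., et al. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- Wang, B., et al. Does momentum change the implicit regularization on separable data? NeurIPS, 2022.
- Wen, Z., Wang, J., Luo, P., Li, D., and Sun, T. FOAM: Blocked state folding for memory-efficient LLM training. arXiv:2512.07112, 2025.
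- Wu, J., Braverman, V., and Lee, J. Implicit bias of gradient descent for logistic regression at the edge of stability. NeurIPS, 2023.
- Xie, S. and Li, Z. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. ICML, 2024.
- Zhang, C., Zou, D., and Cao, Y. The implicit bias of Adam on separable data. arXiv:2406.10650, 2024.
- Zhang, Y., et al. Adam-mini: Use fewer learning rates to gain more. 2024.

# Appendix

## A. Lemmas and Proofs

### A.1. Additional Lemmas

Write
$$\rho=\max_i\|z_i\|_1,\qquad \Lambda_t=-\sum_i\ell'(z_i\cdot w_t),\qquad \hat p_{t,i}=-\ell'(z_i\cdot w_t)/\Lambda_t.$$
Then $\hat p_t\in\Delta$ and $g_t=\Lambda_tZ^\top\hat p_t$. Both losses satisfy $0<\ell''\le-\ell'$, so $\log(-\ell')$ is $1$-Lipschitz. The first three lemmas concern iteration (1) and the map (3).

**Lemma A.1.** *There are a constant $K$ and a sequence $\zeta_t\to0$ such that*
$$\|U_t\|_\infty\le K,\qquad g_t\cdot U_t\ge N(g_t)-\zeta_t\Lambda_t.$$
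*For regular data, also $\|U_t-\Phi(Z^\top\hat p_t)\|_\infty\le\zeta_t$. These bounds are uniform over all $w_1$ and over bounded $\eta_0$.*

*Proof.* Work in one coordinate, and write $\bar g_s$ for that coordinate of $Pg_s$. Set $g_s=0$ and $v_s=0$ for $s\le0$. Jensen's inequality and $\beta_1\le\beta_2$ give
$$m_t^2\le(1-\beta_1)\sum_{j\ge0}\beta_1^j\bar g_{t-j}^2\le\frac{1-\beta_1}{1-\beta_2}v_t.\tag{6}$$
By Cauchy–Schwarz, we may take $K^2=1+(1-\beta_1)/(1-\beta_2)$.

The Lipschitz property now gives $\|g_{t-j}-g_t\|_\infty\le\rho\Lambda_tb_{t,j}$, where
$$b_{t,j}=e^{K\rho(S_t-S_{t-j})}-1\quad(j<t),\qquad b_{t,j}=1\quad(j\ge t).$$
For fixed $j$, we have $b_{t,j}\to0$. Also $b_{t,j}\le e^{K\rho S_{j+1}}=e^{o(j)}$. Dominated convergence yields
$$\zeta_t':=\rho\max_{\beta\in\{\beta_1,\beta_2\}}\Big((1-\beta)\sum_{j\ge0}\beta^jb_{t,j}^2\Big)^{1/2}\longrightarrow0.$$
This sequence is independent of $w_1$ and nondecreasing in $\eta_0$. By the Jensen and Minkowski inequalities, both $|m_t-\bar g_t|$ and $|\sqrt{v_t}-|\bar g_t||$ are at most $\zeta_t'\Lambda_t$.

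Put $D=\sqrt{\bar g_t^2+r_t^2}$ and $D'=\sqrt{v_t+r_t^2}$. We have $D'U_t=m_t+r_t$, which by (6) holds even if $D'=0$. Therefore
$$|DU_t-g_t|=|(D-D')U_t+m_t-\bar g_t|\le(K+1)\zeta_t'\Lambda_t.$$
Multiply by $|g_t|/D\le\sqrt2$ and sum over coordinates, noting that $D=0$ implies $g_t=0$. This proves the inner-product bound. For regular data, $D/\Lambda_t$ is bounded below by a positive constant, and dividing by $D$ proves the last claim. ∎

**Lemma A.2.** *Let $\Gamma=\min_{p\in\Delta}N(Z^\top p)$. Then $\Gamma>0$, $\mathcal L(w_t)\to0$, and*
$$\min_i z_i\cdot w_t\ge(\Gamma-o(1))S_t.$$

*Proof.* Separability gives $Z^\top p\ne0$ on $\Delta$, so $\Gamma>0$. By Taylor's theorem and Lemma A.1,
$$
\begin{aligned}
\mathcal L(w_{t+1})&\le\mathcal L(w_t)-\eta_tg_t\cdot U_t+\tfrac12(K\rho\eta_t)^2e^{K\rho\eta_t}\Lambda_t\\
&\le\mathcal L(w_t)-\eta_t\Lambda_t(\Gamma-o(1)).
\end{aligned}
$$
Hence the loss eventually decreases, and $\sum_t\eta_t\Lambda_t<\infty$. It follows that $\Lambda_t\to0$ along a subsequence. All entries of $Zw_t$ tend to infinity along it, so monotonicity gives $\mathcal L(w_t)\to0$.

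Since $\ell(y)\sim-\ell'(y)\sim e^{-y}$ as $y\to\infty$, we have $\Lambda_t/\mathcal L(w_t)\to1$. The display then gives $\log\mathcal L(w_t)\le-(\Gamma-o(1))S_t$, which implies the claim. ∎

The next lemma improves the bound on the update after averaging over time.

**Lemma A.3.** *In each coordinate, uniformly over $a^2+b^2=1$,*
$$\sum_{t<T}\eta_t\frac{am_t+br_t}{\sqrt{v_t+r_t^2}}\le S_T+O(1).$$

*Proof.* Put $\varrho_t=m_t^2/v_t$. By Cauchy–Schwarz, the fraction is at most
$$\sqrt{a^2\varrho_t+b^2}\le1+\tfrac12a^2(\varrho_t-1).$$
It suffices to bound $\sum_{t<T}\eta_t(\varrho_t-1)$ from above. This is immediate from (6) if $\beta_1=\beta_2$ or $v_t\equiv0$.

Otherwise, let $t_0$ be the first time at which $v_t>0$. Earlier terms are negative. Substitute $(1-\beta_2)\bar g_s^2=v_s-\beta_2v_{s-1}$ in the first inequality of (6). For $t\ge t_0$, this gives
$$\varrho_t-1\le\frac{(1-\beta_1)(\beta_2-\beta_1)}{1-\beta_2}\sum_{j\ge1}\beta_1^{j-1}\Big(1-\frac{v_{t-j}}{v_t}\Big).$$

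Lemma A.2 shows that $v_t$ is bounded, and $v_t\ge\beta_2^{t-t_0}v_{t_0}$. Thus $h_t=\log(\sup_sv_s/v_t)$ is nonnegative and $O(t)$. For $t\ge t_0+j$,
$$\eta_t(1-v_{t-j}/v_t)\le\eta_t(h_{t-j}-h_t)\le\eta_{t-j}h_{t-j}-\eta_th_t.$$
Telescoping gives, uniformly in $T$,
$$\sum_{t_0\le t<T}\eta_t(1-v_{t-j}/v_t)\le j\eta_1+\sum_{t=t_0}^{t_0+j-1}\eta_th_t=O(j^2).$$
The conclusion follows from $\sum_j\beta_1^{j-1}j^2<\infty$. ∎

We now turn to cycling. For $n=3$, call a continuous map $F:\Delta\to\mathbb R^3$ **cyclic** if

- **(C1)** $F_j(p)>F_{j+1}(p)$ whenever $p_{j-1}=0$, for each $j$ modulo $3$;
- **(C2)** $E(p):=\sum_j(\tfrac13-p_j)F_j(p)>0$ on the boundary of $\Delta$.

Both conditions depend only on $\Pi F$ and survive small uniform perturbations. Define
$$V(y)=-\tfrac13\sum_j\log p(y)_j=\tfrac13\sum_jy_j+\log\sum_je^{-y_j}.$$
This function is convex, with gradient $\frac13\mathbf1-p(y)$. Its minimum $\log3$ is attained exactly on multiples of $\mathbf1$. Writing $\operatorname{sp}(y)=\max_jy_j-\min_jy_j$, we have
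$$\operatorname{sp}(y)/3\le V(y)\le\operatorname{sp}(y)+\log3.$$
Large $V(y)$ forces $p(y)$ to be near the boundary. Hence (C2) provides $V_0$ and $\mu>0$ such that
$$V(y)\ge V_0\quad\Longrightarrow\quad E(p(y))\ge2\mu.\tag{7}$$

**Lemma A.4.** *Let $\Phi$ be a block rule, and let $Z$ be a regular dataset for which $F=F_Z$ is cyclic and satisfies (7). Suppose that*
$$w_{t+1}=w_t+\eta_t\big(\Phi(Z^\top p(Zw_t))+\xi_t\big),\qquad \xi_t\to0.$$
*Suppose also that, for some $t_1$, we have $V(Zw_{t_1})\ge V_0$ and $\|Z\xi_t\|_1\le\mu$ for all $t\ge t_1$. Then there are increasing times $\tau_i$, with $T_i=S_{\tau_{i+1}}-S_{\tau_i}\to\infty$, such that*
$$w_t-w_{\tau_i}=(S_t-S_{\tau_i})\Phi(z_i)+o(S_t)\qquad(\tau_i\le t\le\tau_{i+1}),\tag{8}$$
$$\frac{T_{i+1}}{T_i}=\frac{F_{i-1}(e_i)-F_i(e_i)}{F_{i+1}(e_{i+1})-F_{i+2}(e_{i+1})}+o(1).\tag{9}$$
*Here the indices of $z$, $F$ and $e$ are taken modulo $3$. For each $j$, the sequence $w_t/S_t$ has a limit point $W_j$ with*
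$$z_j\cdot W_j=z_{j+1}\cdot W_j<z_{j-1}\cdot W_j.\tag{10}$$

*Proof.* Write $y=Zw_t$ for the current margins, and measure elapsed time by $S_t$. By convexity and (7), $V(y)$ increases by at least $\mu\eta_t$ at every step $t\ge t_1$. Therefore
$$\operatorname{sp}(y)\ge\mu S_t-O(1).\tag{11}$$
By (C1) and continuity, there are $H\ge1$ and $\kappa>0$ such that, for large $t$,
$$y_{j-1}-\min y\ge H\quad\Longrightarrow\quad y_j-y_{j+1}\text{ increases by at least }\kappa\eta_t.\tag{12}$$
We consider only times so large that, in addition, $\operatorname{sp}(y)>H+1$ and one step changes each difference of margins by at most $1$.

*Order of the phases.* Choose an index $j(t)$ of a smallest margin. A phase is a maximal interval on which $j(t)$ is constant.

The index cannot pass from $j$ to $j-1$. Just before such a change, we would have $0\le y_{j-1}-y_j\le1$, so $y_{j+1}-\min y>H$. Then (12), applied to $j-1$, would make $y_{j-1}-y_j$ positive after the step. Thus every change is from $j$ to $j+1$.

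*A single phase.* During a phase of index $j$, put $d^\pm=y_{j\pm1}-y_j\ge0$. At least one of these gaps exceeds $H+1$. By (12):

- if $d^+\ge H$, then $d^-$ increases at rate at least $\kappa$;
- if $d^-\ge H$, then $d^+$ decreases at rate at least $\kappa$.

In particular, $d^-$ increases whenever it is below $H+1$. It therefore reaches $H$ within time $O(1)$ and stays at least $H$. From then on, $d^+$ decreases at rate at least $\kappa$, so the phase ends. Once $d^+<H$, only time $O(1)$ remains. Before that moment, $d^-$ increases at rate at least $\kappa$.

Since $p(y)_{j\pm1}\le e^{-d^\pm}$, these facts give, uniformly over phases,
$$\sum_{t\text{ in the phase}}\eta_t\|p(Zw_t)-e_j\|_1=O(1).$$
Number the phases so that the one starting at $\tau_i$ has index $i$ modulo $3$. The map $p\mapsto\Phi(Z^\top p)$ is Lipschitz and $\xi_t\to0$, so (8) follows.

*Lengths of the phases.* At time $\tau_i$, we have $d^-\le1$, so (11) gives $d^+\ge\mu S_{\tau_i}-O(1)$. The phase closes this gap at bounded speed. Hence $T_i$ is at least a positive constant times $S_{\tau_i}$ for large $i$, and the error in (8) is $o(T_i)$.

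Apply (8) to phase $i$. At time $\tau_{i+1}$, the gap $y_{i-1}-y_i$ equals
$$\big(F_{i-1}(e_i)-F_i(e_i)+o(1)\big)T_i.$$
At that time $|y_i-y_{i+1}|\le1$. So this gap agrees, up to $O(1)$, with the gap $y_{i+2}-y_{i+1}$ that the next phase closes. Applying (8) to that phase gives (9).

Finally, $w_t/S_t$ is bounded. Take a limit point along the times $\tau_{i+1}$ with $i\equiv j\pmod 3$. The bound $|y_j-y_{j+1}|\le1$ and (11) give (10). ∎

The last lemma shows that asymmetry at one point suffices to generate all velocity fields.

**Lemma A.5.** *Suppose that the Jacobian of a block rule is not symmetric everywhere. For every smooth $F:\Delta\to\mathbb R^n$, the map $\Pi F$ is a $C^1$ limit of maps $\Pi F_Z$ with $Z$ regular.*

*Proof.* Let $J$ be the Jacobian. We have $\nabla N(g)=\Phi(g)+J(g)^\top g$. If the last term vanished identically, $J$ would be the Hessian of $N$ and hence symmetric. Thus there are $g_0\in\Omega$ and $\omega\in\mathbb R^k$ with $g_0\cdot J(g_0)\omega=1$.

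Let $\mathcal C$ be the $C^1$ closure of the maps $\Pi F_Z$. Concatenating the feature blocks of two datasets adds their fields. Multiplying $Z$ by $c>0$ multiplies its field by $c$. Thus $\mathcal C$ is a closed convex cone, and $\mathcal M=\mathcal C\cap(-\mathcal C)$ is a closed linear space.

Let $a\in\mathbb R^n$ have positive entries. The dataset $Z=ag_0^\top$ has the constant field $N(g_0)a$. Since $\Pi a$ ranges over all of $\mathbf1^\perp$, every constant map into $\mathbf1^\perp$ belongs to $\mathcal M$.

For $h\in\mathbb R^n$ and small $\delta>0$, the dataset $Z=ag_0^\top+\delta h\omega^\top$ is regular. Put $s(p)=(h\cdot p)/(a\cdot p)$. Scale invariance and Taylor's theorem give, in $C^1$,
$$
\begin{aligned}
F_Z(p)&=(ag_0^\top+\delta h\omega^\top)\,\Phi(g_0+\delta s(p)\omega)\\
&=N(g_0)a+\delta\,(\omega\cdot\Phi(g_0))\,h+\delta s(p)a+O(\delta^2).
\end{aligned}
$$
Apply $\Pi$, cancel the two constant terms, divide by $\delta$, and let $\delta\to0$. This shows that $s(p)\Pi a\in\mathcal C$. Replacing $h$ by $-h$ gives
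$$\frac{h\cdot p}{a\cdot p}\,\Pi a\in\mathcal M.$$

Take $a=\mathbf1+\lambda b$, with $b\in\mathbb R^n$ and $\lambda$ near zero. The resulting map is analytic in $\lambda$ with values in $\mathcal M$, so its Taylor coefficients lie in $\mathcal M$. Hence
$$(h\cdot p)(b\cdot p)^j\,\Pi b\in\mathcal M\qquad\text{for all }j\ge0.$$
Powers of linear forms span the polynomials. Therefore $(h\cdot p)\Pi\nabla G\in\mathcal M$ for every polynomial $G$. Using $h=\mathbf1$ and $h=e_i$, we obtain
$$G\,\Pi e_i=\Pi\nabla(p_iG)-p_i\,\Pi\nabla G\in\mathcal M.$$
Thus $\mathcal M$ contains every polynomial map into $\mathbf1^\perp$, and these approximate $\Pi F$ in $C^1$. ∎

### A.2. Proof of Theorem 4.3

*Lower bound.* By (2), $\Gamma\ge c_l\gamma_\infty$. Lemma A.3 with $a=b=\pm1/\sqrt2$ gives $\|w_t\|_\infty\le\sqrt2S_t+O(1)$. Lemma A.2 now proves the loss and margin claims.

*Optimality.* Since $N$ is even and continuous, there is a block $g$ of positive mean with $N(g)/\|g\|_1$ arbitrarily close to $c_l$. Take a single example $z$ with two blocks, $g$ and $\delta(2,0,\dots,2,0)$.

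This dataset is regular, so Lemma A.1 gives $w_t/S_t\to\Phi(z)$. The second block ensures that $\|\Phi(z)\|_\infty=\sqrt2$. Since $\gamma_\infty=\|z\|_1$, the limiting fraction of the optimal margin is $N(z)/(\sqrt2\|z\|_1)$. Letting $\delta\to0$ proves optimality.

*The constants.* On a block of two, $N(g)=\sqrt2\|g\|_2$, so $c_1=1$. Repeating a block preserves $N(g)/\|g\|_1$, so $c_{l+1}\le c_l$.

Let $\psi(x)=x^2/Q(x)$. Evaluation at $x=1/2$ gives $\theta>1/4$. For an upper bound, we have
$$x-\psi(x)\le x-x^2/\sqrt2<0.287\quad\text{on }[0,0.4],$$
$$x-\psi(x)\le Q(x)/4<0.292\quad\text{on }[0.4,1].$$
Thus $\theta<1-1/\sqrt2$.

We claim that
$$\psi(x)\ge(1-\theta)|x|+\theta(x-1)\qquad(x\in\mathbb R).\tag{13}$$
On $[0,1]$, this follows from the definition of $\theta$. For $x\ge1$, it follows from $Q(x)\le x$. For $x=-u<0$, it follows from
$$\psi(-u)\ge\frac{u^2}{u+2}\ge\frac u2-\frac14\ge(1-2\theta)u-\theta.$$
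Summing (13) over a block of mean $1$ gives $N(g)\ge(1-\theta)\|g\|_1$. Homogeneity, evenness and continuity extend this to all blocks.

Conversely, let $x_*$ attain $\theta$. Take $k-1$ entries equal to $x_*$ and one entry equal to $k-(k-1)x_*$. This block has mean $1$ and $\ell_1$ norm $k$. Since $\psi(x)=x+O(1)$ for $x\ge0$, it has $N=k-(k-1)\theta+O(1)$. Hence $c_l\to1-\theta$.

*Level 1.* The two coordinates of a block share $m_t$ and $v_t$, and their residuals are $r_t$ and $-r_t$. Their displacement up to time $T$ is $(X+Y,X-Y)$, where
$$(X,Y)=\sum_{t<T}\eta_t\frac{(m_t,r_t)}{\sqrt{v_t+r_t^2}}.$$
Lemma A.3 gives $\sqrt{X^2+Y^2}\le S_T+O(1)$. So each block of $w_T$ has Euclidean norm at most $\sqrt2S_T+O(1)$.

On the other hand, $N(g)=\sqrt2\sum_b\|g_b\|_2$ is $\sqrt2$ times the dual of the norm $\max_b\|w_b\|_2$. By (2), $\Gamma$ is $\sqrt2$ times the maximum margin in that norm. Lemma A.2 finishes the proof. ∎

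### A.3. Proof of Theorem 4.4

*The field is cyclic.* Repeating the patterns multiplies $F_Z$ by $k/4$, so we compute with $k=4$. Block $j$ of $Z^\top p$ is $(h_j,-h_j,2a_j,2a_j)$, where
$$h_j=3+p_j,\qquad a_j=5p_j+3p_{j+1}+4p_{j-1}\in[3,5].$$
Its mean is $a_j$, so the data are regular. With $x_j=h_j/a_j$, its image under $\Phi$ is $(\varphi(x_j),\varphi(-x_j),\sqrt2,\sqrt2)$. Consequently,
$$F_j(p)=\chi(x_j)+3\sum_b\chi(x_b)+48\sqrt2>0.$$
Only the first term depends on $j$.

The ratio $x_j$ takes the values $4/5$, $1$ and $3/4$ at $e_j$, $e_{j+1}$ and $e_{j-1}$, respectively. Elsewhere it is a weighted average of these values. Direct differentiation gives
$$\varphi'(x)=\frac{2-x}{Q(x)^3},\qquad \varphi''(x)=\frac{2x^2-7x+4}{Q(x)^5}.$$
Thus $\chi''(x)=\varphi''(x)-\varphi''(-x)<0$ on $[3/4,1]$. On that interval,
$$1.26<\chi'(1)\le\chi'(x)\le\chi'(3/4)<1.48.$$
If $p_{j-1}=0$, then $x_j\ge4/5\ge x_{j+1}$, and the two equalities cannot hold together. This proves (C1).

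Put $u=p-\frac13\mathbf1$. Then $x_j-\frac56=(u_j+5u_{j+1})/(6a_j)$. By the mean value theorem,
$$\chi(x_j)-\chi(5/6)=\tfrac16\vartheta_j(u_j+5u_{j+1}),\qquad |\vartheta_j-0.373|\le0.121.$$
Since $\sum_ju_j=0$, we have
$$\sum_ju_j(u_j+5u_{j+1})=-\tfrac32\|u\|_2^2,\qquad \sum_j(u_j+5u_{j+1})^2=21\|u\|_2^2.$$
Cauchy–Schwarz therefore gives
$$6E(p)\ge\big(1.5\cdot0.373-0.121\sqrt{21}\big)\|u\|_2^2\ge0.004\|u\|_2^2.$$
This proves (C2). It also shows that (7) holds, with some $\mu>0$, for every $V_0>\log3$.

*The hypotheses of Lemma A.4.* Let $\xi_t=U_t-\Phi(Z^\top p(Zw_t))$. For the exponential loss, $\hat p_t=p(Zw_t)$, so Lemma A.1 gives $\xi_t\to0$ uniformly in $w_1$.

For the logistic loss, $\hat p_{t,i}$ is proportional to $p(Zw_t)_i/(1+e^{-z_i\cdot w_t})$. Hence
$$\|\hat p_t-p(Zw_t)\|_1\le e^{-\min_i z_i\cdot w_t}.$$
Positivity of $F$ and Lemma A.1 give $\min_i z_i\cdot w_t\ge cS_t-O(1)$ for some $c>0$, uniformly over $Zw_1\ge0$. So $\xi_t\to0$ uniformly over those initializations as well.

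In both cases, $t_1$ can be chosen independently of $w_1$. Up to time $t_1$, each margin moves by at most $K\rho S_{t_1}$. Under condition 1, a sufficiently large $R$ thus ensures $V(Zw_{t_1})\ge V_0$.

Under condition 2, choose $V_0$ strictly between $\log3$ and $V(Zw_1)$. Choose $t_1$ uniformly for $\eta_0\le1$, and then take $\eta_0$ small enough that $V(Zw_{t_1})\ge V_0$. Lemma A.4 applies in either case.

*The limit set.* Formula (9) gives $T_{i+1}/T_i\to q>1$. Summing (8) over phases shows that $w_{\tau_{i+1}}/S_{\tau_{i+1}}$ converges, along $i\equiv j\pmod3$, to
$$(1-q^{-1})\sum_{s\ge0}q^{-s}\Phi(z_{j-s})=W_j.$$
During the next phase, (8) gives
$$w_t/S_t=\lambda_tW_j+(1-\lambda_t)\Phi(z_{j+1})+o(1),\qquad \lambda_t=S_{\tau_{i+1}}/S_t.$$
The coefficient $\lambda_t$ falls from $1$ to $1/q+o(1)$ in vanishing steps. These phases therefore contribute exactly the segment $[W_j,W_{j+1}]$ to the limit set. By (10), $\Pi ZW_j$ is a positive multiple of $\Pi e_{j-1}$, so the three vertices are not collinear.

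*Consequences.* By (10), $(z_1-z_2)\cdot W_2>0>(z_1-z_2)\cdot W_3$. This proves (a) and (b).

Suppose that the margin of $w_t$ converged to the maximum $\gamma$ in some norm. Then $z_i\cdot W_j/\|W_j\|\ge\gamma$ for all $i,j$, with strict inequality for $i=j-1$. The average of the three vectors $W_j/\|W_j\|$ would have norm at most one and inner product greater than $\gamma$ with every example. This contradiction proves (c).

Under condition 1, the proof of (a)–(c) used only that $Z$ is regular and that $F_Z$ is positive and cyclic. These properties are open in $Z$. ∎

### A.4. Proof of Corollary 4.5

Let $u=(1,-1,\dots,1,-1)\in\mathbb R^k$. Starting from (4), append $M$ copies of the block $\sigma(a\mathbf1+u)$ to $z_1$ and $z_3$. Append $M$ copies of $\sigma(a\mathbf1-u)$ to $z_2$. For $a,\sigma>0$, the data remain regular and linearly independent.

Since $\|\Phi\|_\infty\le\sqrt2$, the change in $F_Z$ tends uniformly to zero as $\sigma\to0$ with $a$ and $M$ fixed. For small $\sigma$, the field is therefore positive and cyclic, and all three limiting ratios in (9) exceed $3$. Lemma A.4 applies as in A.3, and $T_i/S_{\tau_{i+1}}\ge2/3$ for large $i$.

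The new blocks have images $(a\mathbf1\pm u)/\sqrt{1+a^2}$ under $\Phi$, independently of $\sigma$. By (8), each new block of $w_t/S_t$ at the end of a phase equals
$$\frac{a\mathbf1+\lambda u}{\sqrt{1+a^2}}+o(1).$$
Here $\lambda\ge1/3$ after a late phase of example $1$, and $\lambda\le-1/3$ after a late phase of example $2$. The original $3k$ coordinates have magnitude at most $\sqrt2+o(1)$.

Choose $a$ small, then $M$ large, and then $\sigma$ small. The two classifiers eventually lie within angle $\pi\delta/2$ of $(0,u,\dots,u)$ and its negative, respectively. Two linear classifiers disagree on a standard Gaussian point with probability equal to their angle divided by $\pi$. ∎

### A.5. Proof of Theorem 5.1

*(a)* Scale invariance gives $J(g)g=0$. If $J$ is symmetric, then $\nabla N=\Phi+J^\top g=\Phi$. Hence $F=F_Z$ is the gradient of $p\mapsto N(Z^\top p)$, which is analytic near $\Delta$.

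Along (5), the weights $p=p(Zw)$ satisfy $\dot p_i=-p_i(F_i-p\cdot F)$. Use the substitution $u_i=\sqrt{p_i}$ (Akin, 1979). Then
$$\dot u_i=-\tfrac12u_i(F_i-p\cdot F).$$
This is the negative gradient flow of $\frac14N(Z^\top u^2)$ on the unit sphere, where $u^2$ is taken entrywise.

By the theorem of Łojasiewicz (1984), every gradient trajectory of a real-analytic function on a compact real-analytic Riemannian manifold converges to a point. Thus $p(s)\to p_\infty$, and $w(s)/s\to\Phi(Z^\top p_\infty)$. This limit is nonzero because $N>0$.

*(b)* Multiply $X$ by a smooth, compactly supported cutoff that equals one near the given ball. The map $y\mapsto p(y)$ is a diffeomorphism from $\mathbf1^\perp$ onto the interior of $\Delta$. Hence the cut-off field has the form $F\circ p$, where $F$ extends smoothly by zero to the boundary. Lemma A.5 gives the required approximation.

Next, apply Lemma A.5 to the cyclic field computed in A.3. A sufficiently close approximation gives a regular dataset whose field, for the present rule, is cyclic. Sample (5) at the times $S_t$ associated with $\eta_t=t^{-1/2}$. The velocity is bounded and globally Lipschitz in $w$. The samples therefore satisfy the recursion of Lemma A.4 with $\xi_t=O(\eta_t)$, uniformly in the initialization.

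That lemma applies whenever the initial spread $\operatorname{sp}(Zw)$ exceeds a sufficiently large constant. This defines an open set, which is nonempty because (C1) implies $\Pi Z\ne0$. By (10), the direction does not converge. ∎

## B. Future Works

Our results are theoretical, and the cycling datasets are constructed for that purpose. Three questions remain open.

- Does cycling on (4) occur from almost every initialization for every $\eta_0$?
- How often does cycling occur on random or real data?
- Which parts of the margin guarantee extend to mini-batches and to nonlinear networks?
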